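\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\def\P{{\mathbb P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{remark}{\begin{trivlist}
\item[\hskip \labelsep {\bf Remark}]}{\end{trivlist}}

\title[What is non-replacement worth?]{What is non-replacement worth?\\
A comparison theorem for optimal stopping\\ with non-negative convex payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An optimal stopper draws from an urn of $N$ balls with arbitrary vector values and is paid a non-negative convex function of the running total.
We show that, once the payoff after $k$ draws is multiplied by $1-k/(N+1)$, the value without replacement is at most the value with replacement and unlimited draws.
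The slope of this factor cannot be reduced by any fixed proportion.
If no factor is applied and both problems allow the same number $h\leq N$ of draws, the first value is at most $36$ times the second.
For a product of non-negative multipliers with mean at most one, the value without replacement is at most $2$.
These results extend Hoeffding's comparison of the two procedures to stopping times, and they bound the value when the procedure is unknown.
\end{abstract}

\maketitle

\section{Introduction}

An urn holds $N$ balls, each marked with a known value.
A player draws the balls one by one, keeps a running total, and may leave at any moment with a payoff determined by that total.
When the values are $\pm1$, the payoff is the total itself, and drawn balls are set aside, this is the urn problem of Shepp \cite{S} (see also \cite{Bo}).
It matters that the balls are set aside.
With equally many balls of each sign, the game is worth nothing if they are put back, and an amount of order $\sqrt N$ if they are not.

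The large-urn limit of this game is a stopping problem for a Brownian bridge, which has since been studied with other payoffs \cite{EW,AM} and with an unknown pinning point \cite{EV}.
Urns with general values summing to zero are treated in \cite{DS}.
Our starting point is the work of Glover \cite{G}, in which the player is not told which sampling procedure is in use.
For the $\pm1$ urn in continuous time, Glover solves the balanced case, and in general bounds the value using the prior average of the two values available to an informed player.

This leads to the question studied here: how do those two values compare, for an arbitrary urn and a general payoff?
With replacement, we have a standard stopping problem for a random walk.
Without replacement, the state is the set of balls that remain, and there may be $2^N$ such sets.
A bound on the second problem in terms of the first is therefore desirable.

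For a fixed number of draws the answer is classical.
Write $X_k$ for the total after $k$ draws, and $\E_0$ and $\E_1$ for expectation with and without replacement.
Hoeffding \cite[Theorem 4]{H} proved that $\E_1f(X_k)\leq\E_0f(X_k)$ for every convex $f$, and the same holds for vector values \cite{GN}.
Shepp's urn shows that this ordering is lost when the number of draws is chosen adaptively.

We show that, for non-negative payoffs, the loss is bounded independently of the urn.
Let the ball values lie in $\R^d$ and let $f\geq0$ be convex.
Our main result gives, for every stopping time $\tau\leq N$,
\begin{equation}\label{eqn:intro1}
  \E_1\Bigl[\Bigl(1-\frac{\tau}{N+1}\Bigr)f(X_\tau)\Bigr]\leq\sup_{\sigma}\E_0f(X_\sigma),
\end{equation}
where $\sigma$ ranges over all bounded stopping times.
The statement becomes false if $\tau/(N+1)$ is multiplied by any fixed number smaller than one.
Theorem \ref{thm:main} is a more general form that allows deadlines and time-dependent payoffs, after a random change of clock.
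From it we deduce that, for every common horizon $h\leq N$,
\begin{equation}\label{eqn:intro2}
  \sup_{\tau\leq h}\E_1f(X_\tau)\leq36\,\sup_{\tau\leq h}\E_0f(X_\tau).
\end{equation}
Finally, if the balls carry non-negative multipliers with mean at most one, no stopping rule gives their product an expectation above $2$.
The constants $36$ and $2$ are not claimed to be optimal, but we show that they cannot be lowered below $e/2$ and $1.298$, respectively.

The closest earlier comparisons are of three kinds.
First, when the number of distinct ball values is fixed, the laws of the two samples can be compared directly \cite{DF,DSW}.
This is not possible uniformly over urns, since for distinct values the two laws become asymptotically singular once $k/\sqrt N\to\infty$.
Second, Shao \cite{Sh} extended Hoeffding's theorem to increasing convex functions of the running maximum of a real sum.
This compares two players who can see the future, and such a player can earn an unbounded multiple of the stopping value.
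Third, Rinott and Samuel-Cahn \cite{RS} compared stopping values when the payoff is the last observation rather than the total, and found that negative dependence favours the stopper.
There is also a literature on concentration inequalities and martingales built specifically for sampling without replacement (e.g., \cite{Se,BM,WR}).
We are not aware of an earlier bound of the form \eqref{eqn:intro1} or \eqref{eqn:intro2} that holds for all urns.

Section \ref{sec:form} sets out the problem and recalls how the two procedures are coupled.
Section \ref{sec:order} contains three facts about randomly ordered draws, of which Proposition \ref{prop:key} is the main new ingredient.
We prove \eqref{eqn:intro1} in Section \ref{sec:main} and \eqref{eqn:intro2} in Section \ref{sec:equal}.
Section \ref{sec:mult} treats products and ends with some open questions.

\section{Problem formulation and the two sampling procedures}\label{sec:form}

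1. Let the balls have values $x_1,\ldots,x_N\in\R^d$, not necessarily distinct.
The urn is called \emph{balanced} if $x_1+\cdots+x_N=0$.
We denote the value of the $i$th draw by $\epsilon_i$, and set
\[
  X_k=\epsilon_1+\cdots+\epsilon_k,\qquad X_0=0,\qquad \F_k=\sigma(\epsilon_1,\ldots,\epsilon_k).
\]
All stopping times refer to this filtration.
Under $\P_0$ the balls are drawn uniformly with replacement, and drawing can continue indefinitely.
Under $\P_1$ the $N$ balls are drawn in a uniformly random order.

As in \cite{G}, a stopper who gives prior probability $\pi$ to sampling without replacement works under $\P_\pi=(1-\pi)\P_0+\pi\P_1$.
For a payoff $f:\R^d\to[0,\infty)$ and a horizon $h\leq N$, the value is
\begin{equation}\label{eqn:value}
  V^h_\pi=\sup_{0\leq\tau\leq h}\E_\pi f(X_\tau),\qquad\pi\in[0,1].
\end{equation}
For $\pi=0$ this makes sense for every $h$, and we put $V_0^\infty=\sup_hV_0^h\in[0,\infty]$.

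\begin{remark}
The dimension $d$ is arbitrary.
Giving each ball an extra coordinate equal to one covers payoffs that are jointly convex in $(k,X_k)$, such as $(\|X_k\|^2-ck)^+$ or $e^{\lambda\cdot X_k-ck}$.
Taking the values to be coordinate vectors covers convex functions of the numbers of balls of each colour drawn so far.
\end{remark}

2. We use the following coupling (see \cite{LP,BPS}).
Sample with replacement indefinitely, and list the balls in the order of their first appearance.
This list is a sample without replacement.
Let $D_h$ be the number of different balls among the first $h$ draws, and let $H_k$ be the number of draws needed to see $k$ different balls.
Then
\begin{equation}\label{eqn:HD}
  \P(H_k\leq h)=\P(D_h\geq k).
\end{equation}
Moreover, $H_0=0$, and the increments of $H$ are independent with
\begin{equation}\label{eqn:geom}
  \P(H_{k+1}-H_k=j)=\Bigl(1-\frac kN\Bigr)\Bigl(\frac kN\Bigr)^{j-1},\qquad j\geq1,\quad0\leq k<N.
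\end{equation}
The coupling yields a variant of Hoeffding's theorem, which is the case $n=h$ of the next result.

\begin{proposition}\label{prop:hoeff}
Let $f\geq0$ be convex, and let $h/2\leq n\leq h\leq N$. Then
\[
  \P(D_h\leq n)\,\E_1f(X_n+X_{h-n})\leq\E_0f(X_h).
\]
\end{proposition}

\begin{proof}
Let $\eta_i$ be the number of times that the $i$th ball in the list occurs among the first $h$ draws.
Relabelling the balls permutes the list and leaves $\eta=(\eta_i)$ unchanged, so $\eta$ is independent of the list.
On $\{D_h\leq n\}$ only $\eta_1,\ldots,\eta_n$ can be nonzero.
As $f\geq0$, it follows that
\[
  \E_0f(X_h)\geq\E[\phi(\eta_1,\ldots,\eta_n);D_h\leq n],\qquad
  \phi(a):=\E_1f(a_1\epsilon_1+\cdots+a_n\epsilon_n).
\]
The function $\phi$ is convex and symmetric.
If $a_i\geq a_j+2$, moving one unit from $a_i$ to $a_j$ gives a convex combination of $a$ and a transposition of $a$, and so does not increase $\phi$.
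Finitely many such moves turn $(\eta_1,\ldots,\eta_n)$ into a vector with $h-n$ entries equal to two and the rest equal to one.
At this vector, $\phi$ equals $\E_1f(X_n+X_{h-n})$.
\end{proof}

\section{Three facts about randomly ordered draws}\label{sec:order}

1. All random variables in this section take finitely many values.
The first fact is the classical identity behind the formula of Kac and Spitzer for the expected maximum of a random walk \cite{K,Sp}.
We include its short proof.

\begin{proposition}\label{prop:cycle}
Let $z_1,\ldots,z_j$ be exchangeable real random variables with partial sums $Z_0=0,Z_1,\ldots,Z_j$.
For any function $\psi:\R\to\R$,
\[
  \E\Bigl[\psi(Z_j)\bigl(Z_j-\max_{0\leq i<j}Z_i\bigr)^+\Bigr]=\frac1j\,\E\bigl[\psi(Z_j)Z_j^+\bigr].
\]
\end{proposition}

\begin{proof}
It suffices to show that the values of $(Z_j-\max_{0\leq i<j}Z_i)^+$ over the $j$ cyclic shifts of a fixed sequence add up to $Z_j^+$.
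If $Z_j\leq0$ they all vanish.
Otherwise, extend the sequence periodically in both directions and let $M_i=\sup_{l\leq i}Z_l$.
Since $Z_{l+j}=Z_l+Z_j$, we have $M_j-M_0=Z_j$ and $M_i-M_{i-1}=(Z_i-\max_{i-j\leq l<i}Z_l)^+$.
For $i=1,\ldots,j$, these increments are the $j$ values in question.
\end{proof}

2. The second fact will control what the stopper gains from the absence of the balls already drawn.
Its proof reverses a block of draws, as in the duality lemma for random walks \cite[Section XII.2]{Fe}.
Convexity then bounds the gain by the total fall in the running minimum of a non-negative process.

\begin{proposition}\label{prop:key}
Let $u_0\geq u_1\geq\cdots\geq u_{N-1}\geq0$ be finite convex functions on $\R^d$.
Let $\xi_k$ be a subgradient of $u_k$ at $X_k$, chosen as a function of $k$ and $X_k$.
Then, for every stopping time $\tau\leq N$,
\begin{equation}\label{eqn:key}
  \E_1\sum_{k=0}^{\tau-1}(-\xi_k\cdot X_k)\leq\E_1\sum_{k=0}^{\tau-1}u_k(X_k).
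\end{equation}
\end{proposition}

\begin{proof}
Fix $k<N$ and put $a_i=\xi_k\cdot(X_i-X_k)$ for $0\leq i\leq k$, so that $a_k=0$.
Telescoping the maxima $\max_{l\leq i\leq k}a_i$ over $l$ gives
\begin{equation}\label{eqn:split}
  -\xi_k\cdot X_k=a_0\leq\max_{0\leq i\leq k}a_i=\sum_{l=0}^{k-1}r_{l,k},
\end{equation}
where
\[
  r_{l,k}=\bigl(a_l-\max_{l<i\leq k}a_i\bigr)^+=\Bigl(\min_{l<i\leq k}\xi_k\cdot(X_l-X_i)\Bigr)^+.
\]

Now reverse the order of the draws $l+1,\ldots,k$.
This preserves the conditional law of the draws given $\F_l$.
It leaves $X_k$, and hence $\xi_k$, unchanged, and it turns $X_l-X_i$ into $X_{k+l-i}-X_k$.
Therefore
\[
  \E_1[r_{l,k}\,|\,\F_l]=\E_1\Bigl[\Bigl(\min_{l\leq i<k}\xi_k\cdot(X_i-X_k)\Bigr)^+\,\Big|\,\F_l\Bigr].
\]
Write $U_i=u_i(X_i)$.
For $i<k$, the subgradient inequality and $u_k\leq u_i$ give
\[
  \xi_k\cdot(X_i-X_k)\leq u_k(X_i)-u_k(X_k)\leq U_i-U_k.
\]
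Furthermore,
\[
  \sum_{k=l+1}^{N-1}\Bigl(\min_{l\leq i<k}U_i-U_k\Bigr)^+=U_l-\min_{l\leq i<N}U_i\leq U_l.
\]
The last three displays show that $\sum_{k=l+1}^{N-1}\E_1[r_{l,k}\,|\,\F_l]\leq U_l$.

Finally, $r_{l,k}\geq0$, and for $l<k$ we have $\{k<\tau\}\subseteq\{l<\tau\}\in\F_l$.
By \eqref{eqn:split}, the left side of \eqref{eqn:key} is thus at most
\[
  \sum_{l=0}^{N-1}\E_1\Bigl[1_{\{l<\tau\}}\sum_{k=l+1}^{N-1}r_{l,k}\Bigr]
  \leq\sum_{l=0}^{N-1}\E_1\bigl[1_{\{l<\tau\}}U_l\bigr].\qedhere
\]
\end{proof}

3. The third fact is needed only in Section \ref{sec:equal}.
It follows by standard symmetrisation from Khintchine's inequality with Szarek's constant \cite{Sz}.
This states that, for real numbers $c_i$ and independent uniform signs $\delta_i$,
\begin{equation}\label{eqn:khin}
  \frac1{\sqrt2}\Bigl(\sum_ic_i^2\Bigr)^{1/2}\leq\E\Bigl|\sum_i\delta_ic_i\Bigr|\leq\Bigl(\sum_ic_i^2\Bigr)^{1/2}.
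\end{equation}

\begin{proposition}\label{prop:pairs}
Let $z_1,\ldots,z_k$ be exchangeable real random variables with sum zero.
Let $a_1,\ldots,a_k$ be real weights, and suppose that there are $s$ disjoint pairs of indices such that the two weights in each pair differ by at least one.
Then, for $1\leq j\leq s$,
\[
  \E|z_1+\cdots+z_j|\leq2\sqrt{2j/s}\;\E|a_1z_1+\cdots+a_kz_k|.
\]
\end{proposition}

\begin{proof}
We may take the pairs to be $(i,s+i)$ for $i\leq s$.
Put $\Delta_i=z_i-z_{s+i}$ and $Q_j=(\Delta_1^2+\cdots+\Delta_j^2)^{1/2}$.
Swapping within the pairs at random shows that $\sum_ia_iz_i$ has the law of
\[
  B+\frac12\sum_{i\leq s}\delta_i(a_i-a_{s+i})\Delta_i,
\]
where $B$ is a function of $(z_i)$ and the signs are independent of $(z_i)$.
Adding a constant to a symmetric variable cannot lower its expected absolute value.
Hence \eqref{eqn:khin} gives $\E Q_s\leq2\sqrt2\,\E|\sum_ia_iz_i|$.

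Because the $z_i$ sum to zero,
\[
  \E[\Delta_1+\cdots+\Delta_j\,|\,z_1,\ldots,z_j]=\frac k{k-j}(z_1+\cdots+z_j).
\]
Jensen's inequality, the same swaps, and \eqref{eqn:khin} now give
\[
  \E|z_1+\cdots+z_j|\leq\E|\Delta_1+\cdots+\Delta_j|\leq\E Q_j.
\]
Lastly, $\E[Q_j^2\,|\,Q_s]=(j/s)Q_s^2$ by exchangeability, so $\E Q_j\leq\sqrt{j/s}\,\E Q_s$.
\end{proof}

\section{Bounds on the value function}\label{sec:main}

1. We can now prove the main result.
It allows the payoff to depend on time, provided that $k$ draws without replacement are charged the time $H_k$ needed to see $k$ different balls with replacement.

\begin{theorem}\label{thm:main}
For $m=0,1,\ldots$, let $g(m,\cdot):\R^d\to[0,\infty)$ be convex.
Assume either that $g$ is non-increasing in $m$, or that the urn is balanced.
Put $\bar g_k(x)=\E\,g(H_k,x)$.
Then, for every stopping time $\tau\leq N$,
\begin{equation}\label{eqn:main}
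  \E_1\Bigl[\Bigl(1-\frac{\tau}{N+1}\Bigr)\bar g_\tau(X_\tau)\Bigr]\leq\sup_\sigma\E_0\,g(\sigma,X_\sigma),
\end{equation}
where the supremum is over all bounded stopping times.
\end{theorem}

\begin{proof}
By monotone convergence, we may assume that $g(m,\cdot)=0$ for all $m$ larger than some $M$.
Let $v$ be the value function with replacement.
Thus $v(m,\cdot)=0$ for $m>M$, and
\begin{equation}\label{eqn:bellman}
  v(m,x)=\max\Bigl\{g(m,x),\ \frac1N\sum_{j=1}^Nv(m+1,x+x_j)\Bigr\},\qquad m\geq0.
\end{equation}
The right side of \eqref{eqn:main} is $v(0,0)$.
By backward induction, each $v(m,\cdot)$ is finite, non-negative and convex.
Also $v(m,\cdot)\geq v(m+1,\cdot)$.
This follows by backward induction if $g$ is non-increasing in $m$, and from Jensen's inequality in \eqref{eqn:bellman} if the urn is balanced.

Define $w_k(x)=\E\,v(H_k,x)$ for $0\leq k\leq N$.
These functions are finite and convex, they are non-increasing in $k$, and they satisfy $w_k\geq\bar g_k$ and $w_0(0)=v(0,0)$.
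By \eqref{eqn:geom}, the law of $H_{k+1}-1$ is the mixture of the laws of $H_k$ and $H_{k+1}$ with weights $1-k/N$ and $k/N$.
Hence \eqref{eqn:bellman} gives
\begin{equation}\label{eqn:all}
  \sum_{j=1}^Nw_{k+1}(x+x_j)\leq N\,\E\,v(H_{k+1}-1,x)=(N-k)w_k(x)+k\,w_{k+1}(x).
\end{equation}
Let $\xi_k$ be a subgradient of $w_{k+1}$ at $X_k$, chosen as a function of $k$ and $X_k$.
At $x=X_k$, the balls already drawn contribute to the left side of \eqref{eqn:all} the amount
\begin{equation}\label{eqn:drawn}
  \sum_{i=1}^kw_{k+1}(X_k+\epsilon_i)\geq k\,w_{k+1}(X_k)+\xi_k\cdot X_k.
\end{equation}
Under $\P_1$, the next draw is uniform on the other $N-k$ balls.
Subtracting \eqref{eqn:drawn} from \eqref{eqn:all} therefore yields
\[
  (N-k)\,\E_1[w_{k+1}(X_{k+1})\,|\,\F_k]\leq(N-k)w_k(X_k)-\xi_k\cdot X_k.
\]
Set $Y_k=(N+1-k)w_k(X_k)$.
Using $w_k\geq w_{k+1}$, we obtain
\[
  \E_1[Y_{k+1}-Y_k\,|\,\F_k]\leq-\xi_k\cdot X_k-w_{k+1}(X_k).
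\]
Sum this over $k<\tau$ and apply Proposition \ref{prop:key} with $u_k=w_{k+1}$.
The result is $\E_1Y_\tau\leq Y_0=(N+1)v(0,0)$.
Since $w_k\geq\bar g_k$, this proves \eqref{eqn:main}.
\end{proof}

\begin{corollary}\label{cor:main}
For every urn, every convex $f\geq0$, and every stopping time $\tau\leq N$,
\begin{equation}\label{eqn:fpc}
  \E_1\Bigl[\Bigl(1-\frac{\tau}{N+1}\Bigr)f(X_\tau)\Bigr]\leq V_0^\infty.
\end{equation}
In particular, $V_1^h\leq\frac{N+1}{N+1-h}\,V_0^\infty$ for all $h\leq N$.
\end{corollary}

\begin{proof}
Take $g(m,x)=f(x)$ in Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The factor in \eqref{eqn:fpc} has a simple meaning.
Add to the urn a single `bust' ball, which ends the game with no payment.
The chance that it is not among the first $k$ draws is $1-k/(N+1)$, independently of the order of the other balls.
So one bust ball is enough to cancel any advantage that sampling without replacement has over unlimited sampling with replacement from the original urn.
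\end{remark}

\begin{remark}
For a discounted payoff $g(m,x)=\rho^mf(x)$ with $0<\rho\leq1$, formula \eqref{eqn:geom} gives
\[
  \bar g_k(x)=f(x)\prod_{i=0}^{k-1}\frac{\rho(N-i)}{N-\rho i}.
\]
For an arbitrary dependence on time, any urn can be balanced by subtracting its mean $\mu$ from each ball.
Then \eqref{eqn:main} holds with $\bar g_k(x)$ replaced by $\E\,g(H_k,x+(H_k-k)\mu)$.
\end{remark}

2. We next show that the slope of the factor is the best possible.

\begin{proposition}\label{prop:sharp}
For every $\gamma<1$ there are an urn with real values and a stopping time $\tau\leq N$ such that, for $f(x)=e^x$,
\[
  \E_1\Bigl[\Bigl(1-\frac{\gamma\tau}{N+1}\Bigr)f(X_\tau)\Bigr]>V_0^\infty=1.
\]
\end{proposition}

\begin{proof}
For $0<b<N-1$, take one ball of value $\ln(1+b)$ and $N-1$ balls of value $\ln(1-b/(N-1))$.
Then $e^{X_k}$ is a $\P_0$-martingale, so $V_0^\infty=1$.
Let $\tau$ be the time at which the positive ball is drawn, which is uniform on $\{1,\ldots,N\}$ under $\P_1$.
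As $N\to\infty$, the expectation in the statement tends to
\begin{equation}\label{eqn:oneball}
  \int_0^1(1-\gamma t)(1+b)e^{-bt}\,dt.
\end{equation}
As $b\to\infty$, this equals $1+(1-\gamma)/b+O(b^{-2})$, which exceeds one for large $b$.
\end{proof}

\section{The case where the horizons are equal}\label{sec:equal}

1. The value $V_0^\infty$ can be infinite, as it is for Shepp's balanced urn with $f(x)=x^+$.
We therefore turn to the comparison in which both stoppers have the same horizon and no factor is applied.
Theorem \ref{thm:main} will handle stopping up to the median of $D_h$.
After that point, we can bound the expected maximum of the payoff.

\begin{theorem}\label{thm:equal}
For every urn, every convex $f\geq0$, and every $h\leq N$,
\[
  V_1^h\leq36\,V_0^h.
\]
\end{theorem}

\begin{proof}
Write $V=V_0^h$.
Proposition \ref{prop:hoeff} gives $\E_1f(X_k)\leq\E_0f(X_k)\leq V$ for all $k\leq h$, and so $V_1^h\leq(h+1)V$.
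We may therefore assume that $36\leq h\leq N$.

\emph{Step 1: choice of a dividing time.}
Let $n$ be an integer median of $D_h$, and put $r=h-n$.
We have $\E D_h=N(1-(1-1/N)^h)$, so that
\[
  0.632\,h\leq(1-e^{-1})h\leq\E D_h\leq0.64\,N.
\]
Changing one draw changes $D_h$ by at most one, so its variance is at most $h/4$ \cite[Corollary 3.2]{BLM}.
A median lies within one standard deviation of the mean, and $\sqrt h/2\leq h/12$.
Thus $6h/11\leq n\leq3N/4$, and in particular
\begin{equation}\label{eqn:nr}
  r\leq h/2,\qquad n-r\geq r/5.
\end{equation}
Setting $W=X_n+X_r$, Proposition \ref{prop:hoeff} gives
\begin{equation}\label{eqn:W}
  \E_1f(W)\leq2V.
\end{equation}

\emph{Step 2: stopping by time $n$.}
Fix a stopping time $\tau\leq h$ and apply Theorem \ref{thm:main} to $g(m,x)=f(x)1_{\{m\leq h\}}$.
The right side of \eqref{eqn:main} is $V$.
For $k\leq n$ we have $1-k/(N+1)\geq1/4$, and $\bar g_k\geq f/2$ by \eqref{eqn:HD}.
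Hence
\begin{equation}\label{eqn:early}
  \E_1[f(X_\tau);\tau\leq n]\leq8V.
\end{equation}
If $r=0$ the proof is complete, so assume that $r\geq1$.

\emph{Step 3: tangent planes after time $n$.}
For $n\leq k\leq h$, put $F_k=(k/h)f(hX_k/k)$.
Convexity, \eqref{eqn:nr} and $f(0)\leq V$ imply that
\begin{equation}\label{eqn:fF}
  f(X_k)\leq(1-k/h)f(0)+F_k\leq V/2+F_k.
\end{equation}
Fix such a $k$.
Let $\ell\leq f$ be an affine function that equals $f$ at $hX_k/k$, chosen as a function of $X_k$.
For $i\leq k$ define
\[
  \zeta_i=\ell(h\epsilon_i)/h,\qquad z_i=\zeta_i-F_k/k.
\]
Since $\ell$ is affine,
\begin{equation}\label{eqn:tangent}
  \zeta_1+\cdots+\zeta_l=(l/h)\,\ell(hX_l/l)\leq F_l,\qquad n\leq l\leq k,
\end{equation}
with equality for $l=k$.
Consequently the $z_i$ sum to zero.
Both $(\zeta_i)$ and $(z_i)$ are exchangeable, because $X_k$ is a symmetric function of the first $k$ draws.

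Write $W=\sum_{i\leq k}a_i\epsilon_i$, where $a_i=2$ for $i\leq r$, $a_i=1$ for $r<i\leq n$, and $a_i=0$ otherwise.
These weights sum to $h$, so
\[
  f(W)\geq\ell(W)=\sum_{i\leq k}a_i\zeta_i=\frac hkF_k+Z,\qquad Z:=\sum_{i\leq k}a_iz_i.
\]
Here $\E_1Z=0$.
As $f$ and $F_k$ are non-negative, we also have $f(W)\geq Z^+$.
It follows from \eqref{eqn:W} that
\begin{equation}\label{eqn:FZ}
  \E_1F_k\leq2Vk/h,\qquad\E_1|Z|\leq4V.
\end{equation}

\emph{Step 4: the maximum after time $n$.}
Let $k=n+j$ with $1\leq j\leq r$.
By \eqref{eqn:tangent}, we have $F_k-F_l\leq\zeta_{l+1}+\cdots+\zeta_k$ for $n\leq l<k$.
Proposition \ref{prop:cycle}, applied to $\zeta_{n+1},\ldots,\zeta_k$ with $\psi=1$, then gives
\begin{align*}
  \E_1\bigl(F_k-\max_{n\leq l<k}F_l\bigr)^+&\leq\frac1j\,\E_1(\zeta_{n+1}+\cdots+\zeta_k)^+\\
  &\leq\frac{\E_1F_k}k+\frac1{2j}\,\E_1|z_{n+1}+\cdots+z_k|.
\end{align*}
We can form $s=\min(r,k-r)$ disjoint pairs, each consisting of an index of weight two and an index of smaller weight.
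By \eqref{eqn:nr}, both $s\geq j$ and $s\geq r/5$.
Proposition \ref{prop:pairs} and \eqref{eqn:FZ} therefore bound the last expression by
\[
  \frac{2V}h+\frac{4\sqrt2\,V}{\sqrt{js}}\leq\frac{2V}h+\frac{4\sqrt{10}\,V}{\sqrt{jr}}.
\]
We sum over $j$, using $\sum_{j\leq r}j^{-1/2}\leq2\sqrt r$, and add $\E_1F_n\leq2Vn/h$.
This gives
\[
  \E_1\max_{n\leq k\leq h}F_k\leq(2+8\sqrt{10})V.
\]
Together with \eqref{eqn:early} and \eqref{eqn:fF}, it shows that
\[
  \E_1f(X_\tau)\leq\bigl(8+\tfrac12+2+8\sqrt{10}\bigr)V\leq36V.\qedhere
\]
\end{proof}

\begin{remark}
The constant cannot be less than $e/2$.
Take one ball of value $N-1$ and $N-1$ balls of value $-1$, with $f(x)=x^+$.
Waiting for the positive ball shows that $V_1^N\geq(N-1)/2$.
With replacement, $X^+$ is a submartingale, so $V_0^N=\E_0X_N^+=\E_0X_N^-=N(1-1/N)^N$.
\end{remark}

\begin{remark}
Neither assumption on $f$ can simply be dropped.
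For Shepp's balanced urn and $f(x)=x$, we have $V_0^N=0<V_1^N$.
If the balls are the coordinate vectors of $\R^N$ and $f$ is the indicator of $(1,\ldots,1)$, then $V_1^N=1$ while $V_0^N=N!/N^N$.
There is also no inequality in the opposite direction: for the urn $\{0,1\}$ and $f(x)=(x-1)^+$, we have $V_1^2=0<V_0^2$.
\end{remark}

2. We now return to the stopper who does not know the procedure.
A small doubt about replacement has a small relative effect, uniformly over urns and over non-negative convex payoffs.

\begin{corollary}\label{cor:bayes}
Let $f\geq0$ be convex, let $h\leq N$, and let $\tau_0\leq h$ be optimal for sampling with replacement.
For all $\pi\in[0,1]$,
\[
  (1-\pi)V_0^h\leq\E_\pi f(X_{\tau_0})\leq V_\pi^h\leq(1+35\pi)V_0^h.
\]
Thus $\tau_0$, which requires no learning, earns at least the fraction $(1-\pi)/(1+35\pi)$ of the value.
\end{corollary}

\begin{proof}
The first inequality holds because $f\geq0$, and the second by \eqref{eqn:value}.
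Revealing the procedure, as in \cite{G}, gives $V_\pi^h\leq(1-\pi)V_0^h+\pi V_1^h$.
Now apply Theorem \ref{thm:equal}.
\end{proof}

\section{The case where the payoff is a product}\label{sec:mult}

1. Suppose that a ball of value $x$ multiplies the player's wealth by $y(x)\geq0$.
The wealth after $k$ draws is
\[
  L_k=y(\epsilon_1)\cdots y(\epsilon_k),\qquad L_0=1.
\]
If the multipliers have mean at most one, then $\E_0L_\tau\leq1$ by optional sampling.
The following is the counterpart without replacement.

\begin{theorem}\label{thm:product}
If $y\geq0$ and $y(x_1)+\cdots+y(x_N)\leq N$, then every stopping time $\tau\leq N$ satisfies
\begin{equation}\label{eqn:product}
  \E_1\Bigl[\Bigl(1-\frac{\tau}{N+1}\Bigr)L_\tau\Bigr]\leq1\qquad\text{and}\qquad\E_1L_\tau\leq2.
\end{equation}
\end{theorem}

\begin{proof}
If $y>0$, give the $j$th ball the extra coordinate $\ln y(x_j)$, and apply Corollary \ref{cor:main} to the exponential of this coordinate.
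This proves the first inequality.
For general $y$, apply it to $(1-\delta)y+\delta$ and let $\delta\downarrow0$.

For the second, let $Z_j$ be the sum of $y(\epsilon_i)-1$ over the last $j$ draws.
Under $\P_1$, the variable $Z_{N-k}$ is $\F_k$-measurable, and
\[
  \E_1[L_{k+1}-L_k\,|\,\F_k]=\frac{L_kZ_{N-k}}{N-k}.
\]
From $y\leq e^{y-1}$ and $Z_N\leq0$ we get $L_k\leq\exp(Z_N-Z_{N-k})\leq\exp(-Z_{N-k})$.
Hence
\[
  \E_1L_\tau\leq1+\sum_{j=1}^N\frac1j\,\E_1\bigl[e^{-Z_j}Z_j^+\bigr].
\]
Let $M_j=\max_{0\leq i\leq j}Z_i$, and note that $Z_j=M_j$ whenever $M_j>M_{j-1}$.
By Proposition \ref{prop:cycle}, the sum above equals
\[
  \E_1\sum_{j=1}^Ne^{-M_j}(M_j-M_{j-1})\leq\int_0^\infty e^{-z}\,dz=1.\qedhere
\]
\end{proof}

By Fubini's theorem, \eqref{eqn:product} also holds for any probability mixture of such products.
Taking $\gamma=0$ and $b=1.8$ in \eqref{eqn:oneball} shows that the constant $2$ cannot be replaced by $1.298$.

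When the multipliers have mean exactly one, $L$ is a $\P_0$-martingale, and the argument of \cite{G} for the balanced urn applies.
That is, $\E_\pi L_\tau=1-\pi+\pi\E_1L_\tau$, so a single rule is optimal for every prior.
Theorem \ref{thm:product} adds that its value is at most $1+\pi$, however large or volatile the urn.

\vspace{4pt}

2. The same theorem limits how far the stopper's learning can be misled.
Let $\Lambda_k$ be the density of $\P_1$ with respect to $\P_0$ on $\F_k$.
This is the factor by which the odds in favour of non-replacement have been multiplied after $k$ draws, and it can be as large as $N^N/N!$.

\begin{corollary}\label{cor:odds}
Suppose that under $\mathbb Q$ the draws are independent, with any common law on the set of ball values.
Then every stopping time $\tau\leq N$ satisfies
\[
  \E_{\mathbb Q}\Bigl[\Bigl(1-\frac{\tau}{N+1}\Bigr)\Lambda_\tau\Bigr]\leq1\qquad\text{and}\qquad\E_{\mathbb Q}\Lambda_\tau\leq2.
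\]
\end{corollary}

\begin{proof}
Take $y(x)=\mathbb Q(\epsilon_1=x)/\P_0(\epsilon_1=x)$, so that $L_k$ is the density of $\mathbb Q$ with respect to $\P_0$ on $\F_k$.
For any function $c$,
\[
  \E_{\mathbb Q}[c(\tau)\Lambda_\tau]=\E_0[c(\tau)L_\tau\Lambda_\tau]=\E_1[c(\tau)L_\tau].
\]
The claim now follows from \eqref{eqn:product}.
\end{proof}

Thus, if the balls are in fact replaced, then even a stopper who is mistaken about their proportions cannot expect to more than double the odds in favour of non-replacement.

\vspace{4pt}

3. Several questions remain open.
The best constant in Theorem \ref{thm:equal} lies between $e/2$ and $36$.
The best constant in the second inequality of \eqref{eqn:product} lies between $\max_{b>0}(1+1/b)(1-e^{-b})\approx1.2984$ and $2$, and we conjecture that it equals the former.
We also do not know whether Theorem \ref{thm:equal} holds, with some universal constant, for every payoff $g(k,x)\geq0$ that is convex in $x$.
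Theorem \ref{thm:main} covers such payoffs only after the change of clock.

\begin{thebibliography}{99}

\bibitem{BM}
Bardenet, R. and Maillard, O.-A. Concentration inequalities for sampling without replacement.
{\em Bernoulli}. 21 (2015), 1361--1385.

\bibitem{BPS}
Ben-Hamou, A., Peres, Y., and Salez, J. Weighted sampling without replacement.
{\em Braz. J. Probab. Stat}. 32 (2018), 657--669.

\bibitem{BLM}
Boucheron, S., Lugosi, G., and Massart, P. {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{Bo}
Boyce, W. On a simple optimal stopping problem.
{\em Discrete Math}. 5 (1973), 297--312.

\bibitem{AM}
De Angelis, T. and Milazzo, A. Optimal stopping for the exponential of a Brownian bridge.
{\em J. Appl. Prob}. 57 (2020), 361--384.

\bibitem{DF}
Diaconis, P. and Freedman, D. Finite exchangeable sequences.
{\em Ann. Probab}. 8 (1980), 745--764.

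\bibitem{DSW}
D\"umbgen, L., Samworth, R. J., and Wellner, J. A. Bounding distributional errors via density ratios.
{\em Bernoulli}. 27 (2021), 818--852.

\bibitem{DS}
Dumitrescu, A. and Sagdeev, A. A stopping game on zero-sum sequences.
arXiv:2411.13206 (2024).

\bibitem{EV}
Ekstr\"om, E. and Vaicenavicius, J. Optimal stopping of a Brownian bridge with an unknown pinning point.
{\em Stochastic Process. Appl}. 130 (2020), 806--823.

\bibitem{EW}
Ekstr\"om, E. and Wanntorp, H. Optimal stopping of a Brownian bridge.
{\em J. Appl. Prob}. 46 (2009), 170--180.

\bibitem{Fe}
Feller, W. {\em An Introduction to Probability Theory and Its Applications, Vol.~II (Second Edition)}.
Wiley, 1971.

\bibitem{G}
Glover, K. With or without replacement? Sampling uncertainty in Shepp's urn scheme.
{\em J. Appl. Prob}. 60 (2023), 661--675. arXiv:1911.11971.

\bibitem{GN}
Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices.
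arXiv:1001.2738 (2010).

\bibitem{H}
Hoeffding, W. Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc}. 58 (1963), 13--30.

\bibitem{K}
Kac, M. Toeplitz matrices, translation kernels and a related problem in probability theory.
{\em Duke Math. J}. 21 (1954), 501--509.

\bibitem{LP}
Luh, K. and Pippenger, N. Large-deviation bounds for sampling without replacement.
{\em Amer. Math. Monthly}. 121 (2014), 449--454.

\bibitem{RS}
Rinott, Y. and Samuel-Cahn, E. Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables.
{\em Ann. Statist}. 15 (1987), 1482--1490.

\bibitem{Se}
Serfling, R. J. Probability inequalities for the sum in sampling without replacement.
{\em Ann. Statist}. 2 (1974), 39--48.

\bibitem{Sh}
Shao, Q.-M. A comparison theorem on moment inequalities between negatively associated and independent random variables.
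{\em J. Theoret. Probab}. 13 (2000), 343--356.

\bibitem{S}
Shepp, L. A. Explicit solutions to some problems of optimal stopping.
{\em Ann. Math. Statist}. 40 (1969), 993--1010.

\bibitem{Sp}
Spitzer, F. A combinatorial lemma and its application to probability theory.
{\em Trans. Amer. Math. Soc}. 82 (1956), 323--339.

\bibitem{Sz}
Szarek, S. J. On the best constants in the Khinchin inequality.
{\em Studia Math}. 58 (1976), 197--208.

\bibitem{WR}
Waudby-Smith, I. and Ramdas, A. Confidence sequences for sampling without replacement.
{\em Adv. Neural Inf. Process. Syst}. 33 (2020).

\end{thebibliography}
\end{document}
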